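# Influence Contribution Allocation in Õ(k²m/ε²) Time for Arbitrary Edge Probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After a social advertising campaign, the engagements must be credited to the influencers who started it. Zhu, Tang, Tang and Chen formalized this task as *influence contribution allocation (ICA)* and gave an approximation scheme for the independent cascade (IC) model with observed activation timestamps. For $k$ influencers, $n$ activated users and a cascade graph with $m$ edges, their worst-case bound is $\tilde O(k^2mn/(p_{\min}\varepsilon^2))$, where $p_{\min}$ is the smallest probability of an edge leaving an influencer.

We remove both $n$ and $1/p_{\min}$ from this bound. In the same model, with unit-cost arithmetic, we estimate every contribution within relative error $\varepsilon$ in $\tilde O(k^2m/\varepsilon^2)$ time, for all edge probabilities and all cascade depths. For fixed $k\ge2$ and constant $\varepsilon$, this is optimal up to logarithmic factors. The time drops to $\tilde O(km/\varepsilon^2)$ when the contributions are within a constant factor of each other, or when each user is reachable from boundedly many influencers. Our method is a backward search that expands its least likely pending node first and repeats its rare excursions. Using a recent reliability algorithm of Chen and Liu, we also obtain a slower but fully polynomial scheme when no timestamps are observed.

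## 1 INTRODUCTION

A social network provider that hires influencers usually sees who engaged with an ad and when. It does not see who persuaded whom. Zhu et al. [14] therefore credit each influencer with its expected share of the engagements, taken over the cascades consistent with the observation. They show that this credit is a Shapley value. They compute it in linear time under the linear threshold model, and approximate it under the IC model by sampling whole cascades.

Whole cascades are expensive samples. Consider two influencers $u_0,w_0$ and users $u_i,w_i$ activated at time $i$, for $1\le i\le N$. The edges $(u_{i-1},u_i)$ and $(u_{i-1},w_i)$ have probability 1, and the edges $(w_{i-1},w_i)$ have probability $1/2$. Then $w_0$ influences $w_i$ with probability $2^{-i}$ and always shares it with $u_0$, so its contribution is below $1/2$. Yet it can reach $N$ users. The stopping rule of [14] consequently draws $\Omega(N)$ cascades and takes $\Omega(N^2)$ time.

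Searching backward from random users [1, 3] is also quadratic here. A search costs $\Theta(N)$ on average and finds $w_0$ with probability below $1/N$. Lowering the probability of $(w_0,w_1)$ makes both methods arbitrarily slow.

We avoid this cost by repeating only the unlikely parts of a backward search. Our contributions are as follows.

- Under the IC model with timestamps, we approximate all contributions in $\tilde O(k^2m\varepsilon^{-2}\log(2/\delta))$ time with failure probability $\delta$ (Theorem 4.5). This improves the worst-case bound of [14] by a factor of $n/p_{\min}$, up to logarithms. It also removes their assumption that influencer edges have at least inverse-polynomial probability.
- We prove a finer bound in terms of two overlap parameters. Up to logarithms, the number of rounds is at most the largest ratio of an influencer's *expected* reach to its contribution, which never exceeds $k$. In [14], the corresponding ratio involves the *possible* reach and is unbounded.
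- We give a fully polynomial-time randomized approximation scheme (FPRAS) for arbitrary directed networks when only the final active set is observed (Theorem 4.6). This result is a reduction to [4] and is not near-linear.

**Applications.** A relative guarantee for every influencer lets a provider pay small contributors as accurately as large ones. It also allows suspected sources of misinformation to be compared when some of their scores are tiny.

**Organization.** Section 2 defines the problem. Section 3 develops the structural tools, and Section 4 gives the algorithms. Section 5 discusses earlier work, and Section 6 concludes.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

### 2.1 Cascade Graph

In the IC model [11], each edge $(u,v)$ is independently *live* with probability $p_{u,v}>0$. A node is activated at a time equal to its live distance from the influencer set $S$. We observe the set $T$ of activated non-influencers, called *users*, and their timestamps.

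The *cascade graph* $D$ has node set $S\cup T$ and keeps the edges along which the timestamp increases by exactly one. It is acyclic. Let $k=|S|$, let $n=|T|$, and let $m$ be the number of edges of $D$. An influencer with no outgoing edge in $D$ contributes zero and is discarded, so $m\ge\max\{n,k\}$.

For a set $I$ of edges, put $\beta(I)=1-\prod_{e\in I}(1-p_e)$. Let $I_v$ be the set of edges of $D$ entering $v$, and let $\beta_v=\beta(I_v)$. By [14, Propositions 3.4 and 3.5], the live subgraph $g$ of $D$ has the following law given the observation: *independently for each user $v$, the edges of $I_v$ are drawn with their own probabilities, conditioned on at least one being live.* We call $g$ a *realization*. Its expected number of live edges is
$$\mathrm{TE}=\sum_{(u,v)\in D}p_{u,v}/\beta_v\in[n,m].$$

### 2.2 Problem Definition

Let $S_g(v)$ be the nonempty set of influencers that reach $v$ in $g$.

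**Definition 2.1** ([14]). The *influence contribution* of $s\in S$ is $\psi(s)=\mathbb E[\psi_g(s)]$, where
$$\psi_g(s)=\sum_{v\in T:\ s\in S_g(v)}\frac1{|S_g(v)|}.$$

Given $\varepsilon,\delta\in(0,1)$, we seek estimates that, with probability at least $1-\delta$, satisfy $|\tilde\psi(s)-\psi(s)|\le\varepsilon\psi(s)$ for all $s$ simultaneously. As in [14], arithmetic operations and random draws have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $m/\varepsilon$. It hides no dependence on the edge probabilities.

## 3 PROPERTIES OF INFLUENCE CONTRIBUTION

### 3.1 Overlap Parameters

Let $\sigma(s)$ be the expected number of users that $s$ reaches in $g$. Define
$$\kappa=\max_{s\in S}\frac{\sigma(s)}{\psi(s)},\qquad \Xi=\sum_{v\in T}\mathbb E\Big[\max_{s\in S_g(v)}\frac1{\psi(s)}\Big].$$
Our algorithm does not need to know these quantities.

**Proposition 3.1.** *We have $1\le\kappa\le k\le\Xi\le\min\{k\kappa,\ n/\min_s\psi(s)\}$.*

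*Proof.* Each share lies in $[1/k,1]$, so $1\le\kappa\le k$. Replacing the maximum in $\Xi$ by the average over $S_g(v)$ gives $\sum_s\psi(s)/\psi(s)=k$. Replacing it by the sum gives $\sum_s\sigma(s)/\psi(s)\le k\kappa$. Replacing it by $1/\min_s\psi(s)$ gives the last bound. □

### 3.2 Rescaling Weak Influencers

Let $c_s$ be the number of live edges leaving $s$. Each such edge earns $s$ a share of a different user, so
$$c_s/k\le\psi_g(s)\le n.\tag{1}$$
If a function $f$ of the realization vanishes whenever $c_s=0$, then
$$\mathbb E[f]=\sum_{v}\Pr[(s,v)\text{ live}]\cdot\mathbb E[f/c_s\mid (s,v)\text{ live}].\tag{2}$$
This is the coverage identity of Karp and Luby [10]. We use it to show that the contribution of a very weak influencer is almost linear in its edge probabilities.

Put
$$z_s=\mathbb E[c_s]=\sum_v\frac{p_{s,v}}{\beta_v},\qquad \eta=\frac{\varepsilon}{8nk^2},\qquad \gamma_s=\max\{1,\eta/z_s\}.$$
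The *rescaled instance* has $p'_{s,v}=\gamma_sp_{s,v}$ for $s\in S$, and all other probabilities unchanged. If $\gamma_s>1$, then $p'_{s,v}\le\eta$, so these are valid probabilities. Primes refer to the rescaled instance.

**Proposition 3.2.** *For every $s\in S$,*
$$|\psi'(s)/\gamma_s-\psi(s)|\le\varepsilon\psi(s)/4\qquad\text{and}\qquad\sigma'(s)\ge\eta/2.$$
*Moreover, $\kappa'\le2\kappa$, $\Xi'\le2\Xi$ and $\mathrm{TE}'\le2\,\mathrm{TE}$.*

*Proof.* Let $d_v=\sum_{s}(p'_{s,v}-p_{s,v})/\beta_v$. Then $\sum_vd_v\le k\eta$ and $\beta_v\le\beta'_v\le(1+d_v)\beta_v$.

Couple the unconditioned live subsets $P\subseteq P'$ of $I_v$ so that $\Pr[P\ne P']\le d_v\beta_v$. After conditioning on nonemptiness, both laws give each nonempty set $I$ mass at least $\Pr[P=P'=I]/\beta'_v$. These masses sum to $1-\Pr[P\ne P']/\beta'_v\ge1-d_v$. Hence the two conditioned laws at $v$ are within total variation distance $d_v$.

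The same bound holds if we instead condition on one specified edge of $I_v$ being live, since the other edges are then unconditioned. Thus, given that $(s,v)$ is live, the two laws of the whole realization are within distance $k\eta$.

Let $f$ take values in $[0,n]$ and vanish when $c_s=0$. Apply (2) in both instances. The conditional expectations differ by at most $nk\eta$. The coefficients $p'_{s,v}/(\gamma_s\beta'_v)$ and $p_{s,v}/\beta_v$ have ratio in $[1-k\eta,1]$. Since $z_s\le k\psi(s)$ by (1),
$$\big|\mathbb E'[f]/\gamma_s-\mathbb E[f]\big|\le2nk\eta z_s\le\varepsilon\psi(s)/4.\tag{3}$$

Taking $f=\psi_g(s)$ proves the first claim. Taking $f$ to be the number of users reached by $s$ then gives $\kappa'\le\frac53\kappa$.

Next, assign each user $v$ to the member of $S_g(v)$ with least $\psi'$, breaking ties by index. Let $f_s$ count the users assigned to $s$. By (3) and Proposition 3.1,
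$$\Xi'=\sum_s\frac{\mathbb E'[f_s]}{\psi'(s)}\le\frac43\sum_s\Big(\frac{\mathbb E[f_s]}{\psi(s)}+\frac14\Big)\le\frac43\Big(\Xi+\frac k4\Big)\le2\Xi.$$
Finally, $\sigma'(s)\ge z'_s\ge\gamma_sz_s/(1+k\eta)\ge\eta/2$, and $\mathrm{TE}'\le\mathrm{TE}+k\eta$. □

From here through Lemma 4.4, we work in the rescaled instance and omit the primes. Set
$$J=\lceil\log_2(2n/\eta)\rceil.$$
Then $\sigma(s)/n\ge2^{-J}$ for all $s$. Also $J=O(\log(2m/\varepsilon))$ and $\log m=O(J)$.

### 3.3 Backtrack Graph

The edges entering a user are dependent. We express their joint law through independent choices, each among at most two successors.

A *backtrack graph* is a directed acyclic graph $H$ with a root $r$ and sink set $S$. Each other node has at most two out-neighbors and independently selects a nonempty random subset of them. Write $x\leadsto y$ if a path of selected arcs, possibly empty, leads from $x$ to $y$. Write $W\leadsto y$ if this holds for some $x\in W$. Put
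$$R=\{x:r\leadsto x\},\qquad X=R\cap S,\qquad q_x=\Pr[x\in R].$$

**Proposition 3.3.** *In $\tilde O(m)$ time we can build a backtrack graph with $O(mJ)$ nodes such that:*

1. *$X$ has the law of $S_g(v)$ for an independent uniform user $v$;*
2. *every arc $(x,y)$ is selected with probability at least $1/4$, unless $q_x\le2^{-J-2}$;*
3. *$\mathbb E[\,|R|\mid\mathcal E]=\tilde O(\mathrm{TE})$ for every event $\mathcal E$ of probability at least $2^{-J}$.*

*Proof.* Call a node a *switch* if it selects exactly one out-neighbor, and a *fork* if it always selects both. From $r$, a balanced tree of switches selects a uniform user. Each user $v$ points to a node $[I_v]$, defined recursively.

If $I=\{(u,v)\}$, then $[I]$ is the node $u$. Otherwise, split $I$ into halves $I_1,I_2$ and create three nodes:

- the switch $[I]$ selects $[I]^*$ with probability $\beta(I_1)/\beta(I)$, and $[I_2]$ otherwise;
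- the switch $[I]^*$ selects $[I]^{**}$ with probability $\beta(I_2)$, and $[I_1]$ otherwise;
- the fork $[I]^{**}$ selects $[I_1]$ and $[I_2]$.

Given that $I$ has a live edge, the first switch decides whether $I_1$ has one. If so, the second decides whether $I_2$ also has one. By induction, this gadget draws the live subset of $I$ conditioned on being nonempty. The choices in all gadgets therefore define a realization $g$, and property 1 follows. The graph is acyclic because $D$ is.

Delete arcs of probability zero. Suppose a switch selects $b$ with probability $p<1/4$ and $a$ otherwise. Let $i$ be the least integer with $2^ip\ge1/4$, or $J+2$ if that is smaller. Replace the switch by a chain $x_0,\dots,x_i$, entered only at $x_0$. For $t<i$, node $x_t$ is a fair switch between $a$ and $x_{t+1}$. Node $x_i$ selects $b$ with probability $2^ip<1/2$ and $a$ otherwise. The outcome has the same law as before, and $q_{x_i}\le2^{-i}$. This gives property 2 and the size bound.

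Let $\Lambda\ge n$ be the number of live edges of $g$. The $O(J)$ nodes created for a set $I$ are reached only if $I$ has a live edge, and each edge belongs to $O(J)$ such sets. Hence $|R|=O(J^2\Lambda)$. Given the first live edge of $I_v$ in a fixed order, the later edges are unconditioned. Therefore
$$\mathbb E[2^\Lambda]\le2^n\prod_e(1+p_e)\le2^{3\mathrm{TE}}.$$
Jensen's inequality gives $\mathbb E[\Lambda\mid\mathcal E]\le3\,\mathrm{TE}+J$, which proves property 3. □

In particular,
$$q_s=\frac{\sigma(s)}n\ge2^{-J},\qquad \mathbb E\Big[\frac{\mathbf 1_{\{s\in X\}}}{|X|}\Big]=\frac{\psi(s)}n,\qquad \mathbb E\Big[\max_{s\in X}\frac n{\psi(s)}\Big]=\Xi.\tag{4}$$

The next inequality says that a set of likely nodes seldom leads to an unlikely node, however large the set is. It is an elementary acyclic analogue of the percolation inequality proposed by Kozma and Nitzan [12].

**Proposition 3.4.** *For every nonempty node set $W$ and every node $y$,*
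$$\Pr[W\leadsto y]\cdot\min_{x\in W}q_x\le q_y.$$

*Proof.* Order $H$ so that all arcs point forward. Let $\mathcal E_x$ be the event that $x$ is the last node of $W$ with $x\leadsto y$. These events partition $\{W\leadsto y\}$. The event $\mathcal E_x$ depends only on the choices of $x$ and later nodes, whereas $\{x\in R\}$ depends only on earlier nodes. Together they imply $y\in R$. Hence $q_y\ge\sum_{x\in W}\Pr[\mathcal E_x]\,q_x$. □

### 3.4 Levels

**Definition 3.5.** For $0\le h\le J$, an *$h$-leveling* assigns a level $\ell(x)\in\{0,\dots,h\}$ to each node of $H$ so that
$$q_x\le2^{-\ell(x)}\ \text{ for all }x,\qquad q_x\ge2^{-\ell(x)-2}\ \text{ whenever }\ell(x)<h.$$

The zero function is a 0-leveling, and the root always has level 0.

**Proposition 3.6.** *In an $h$-leveling, every arc $(x,y)$ satisfies $\ell(y)\le\ell(x)+4$.*

*Proof.* This is clear if $\ell(x)=h$. Otherwise $q_x\ge2^{-\ell(x)-2}>2^{-J-2}$, so the arc is selected with probability at least $1/4$, independently of $\{x\in R\}$. Thus $2^{-\ell(y)}\ge q_y\ge2^{-\ell(x)-4}$. □

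## 4 EFFICIENT COMPUTATION

### 4.1 Backtracking with Splitting

Fix an $h$-leveling. The *plain search* keeps a state $(U,F)$, where $U$ contains the discovered nodes and $F\subseteq U$ those not yet expanded. Initially $U=F=\{r\}$.

A *step* expands a node of $F$ of **highest level**, breaking ties by index. It removes this node from $F$, draws its selection, and adds the undiscovered selected nodes to $U$ and $F$. When $F$ becomes empty, $U$ has the law of $R$. The *level* of a state, and of the step taken from it, is the highest level in $F$. A state with $F=\emptyset$ has level $-1$. We consider only states that the plain search can reach.

A *level-$i$ reward rule* pays a nonnegative reward just before each step of level $i$, and nothing at other steps. The reward may use fresh randomness, but its law depends only on the current state.

Algorithm 1 applies the RESTART splitting scheme [6, 13] to this search. Each excursion above the current level is run twice, and the search continues from the second copy. Rewards from both copies are kept.

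```
Algorithm 1: Split(j)
1  while the level of the state is at least j do
2      if the level of the state equals j then
3          pay the rewards and take one step, with fresh randomness;
4      else
5          save the state; Split(j+1); restore the saved state;
6          Split(j+1);
```

A *round* is one call of Split(0) from the initial state.

**Lemma 4.1.** *Compare Split($j$) from a state $\zeta$ with the plain search from $\zeta$, stopped as soon as its level is below $j$. Their final states have the same law. For any level-$i$ rule with $i\ge j$, the expected reward of Split($j$) is $2^{i-j}$ times that of the stopped search.*

*Proof.* Use downward induction on $j$ and, for fixed $j$, induction on the number of unexpanded nodes of $H$. If $\zeta$ has level below $j$, both processes stop.

If $\zeta$ has level $j$, the first iteration is one plain step, which pays only if $i=j$.

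If $\zeta$ has level above $j$, apply the hypothesis for $j+1$. The first iteration moves the state as the plain search does until its level is at most $j$. For $i>j$, the two calls collect $2\cdot2^{i-j-1}$ times the expected reward of this part of the plain search. For $i=j$, neither process collects anything.

In both cases, the iteration leaves fewer unexpanded nodes, and the inner hypothesis applies to the rest of the call. □

Say that a level-$\ell(y)$ rule is *dominated by $y$* if its rewards lie in $[0,1]$ and, from every state $(U,F)$, the expected remaining reward of the plain search is at most $\Pr[F\leadsto y]$. This probability refers to fresh choices at all nodes of $H$. Put
$$B=192(J+1).$$

The following bound is the core of the analysis. It does not depend on how often the search moves up and down between levels.

**Lemma 4.2.** *Under a rule dominated by $y$, the total reward $A$ of a round satisfies $\mathbb E[A^2]\le B\,\mathbb E[A]$.*

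*Proof.* Let $i=\ell(y)$. Call a state *$j$-admissible* if its level is at most $j+4$. If Split($j$) starts in such a state, it is in such a state after every iteration. Indeed, line 3 leads to level at most $j+4$ by Proposition 3.6, and line 6 ends at level at most $j$. In particular, its recursive calls start in $(j+1)$-admissible states.

For $j\le i$, let $A_j(\zeta)$ be the reward of Split($j$) from a $j$-admissible state $\zeta=(U,F)$. We first show that
$$\mathbb E[A_j(\zeta)]\le2^{i-j}\Pr[F\leadsto y]\le64.\tag{5}$$
The first inequality follows from Lemma 4.1 and domination. If $j+4\ge h$, the second holds because $2^{i-j}\le16$. Otherwise every $x\in F$ has $\ell(x)\le j+4<h$, so $q_x\ge2^{-j-6}$. Proposition 3.4 then gives $\Pr[F\leadsto y]\le2^{j+6}q_y\le2^{j+6-i}$, proving (5).

We now prove by downward induction on $j$ that, for all $j$-admissible $\zeta$,
$$\mathbb E[A_j(\zeta)^2]\le B_j\,\mathbb E[A_j(\zeta)],\qquad B_j=192(i-j+1).$$
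Write $A_j(\zeta)=\sum_tY_t$, where $Y_t$ is the reward of iteration $t$, or zero if the call has ended. Given the history through iteration $t$, the remainder is a fresh call of Split($j$) from a $j$-admissible state. Its expected reward is at most 64 by (5). Expanding the square gives
$$\mathbb E[A_j(\zeta)^2]\le\sum_t\mathbb E[Y_t^2]+128\,\mathbb E[A_j(\zeta)].\tag{6}$$

If $j=i$, recursive calls pay nothing. Then $Y_t\le1$, and (6) proves the claim.

If $j<i$, condition on the state $\zeta_t$ before iteration $t$. Either $Y_t=0$, or $Y_t$ is the sum of two independent copies of $A_{j+1}(\zeta_t)$. In the latter case, let $a\le64$ be their common mean. Then
$$\mathbb E[Y_t^2\mid\zeta_t]\le2B_{j+1}a+2a^2\le(B_{j+1}+64)\,\mathbb E[Y_t\mid\zeta_t].$$
Substituting in (6) gives the factor $B_{j+1}+192=B_j$. The initial state is 0-admissible and $B_0\le B$, so the lemma follows. □

**Time Complexity.** Let $N_y$ count the expansions of $y$ in a round. The plain search expands $y$ at most once, and only if its remaining choices lead from $F$ to $y$. So the rule that pays 1 for expanding $y$ is dominated by $y$, and
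$$\mathbb E[N_y]=2^{\ell(y)}q_y\le1,\qquad\mathbb E[N_y^2]\le B.\tag{7}$$
A round therefore takes $O(mJ)$ steps in expectation. Every call takes a step itself or makes at least two recursive calls, so there are at most twice as many calls as steps.

We store $F$ in a balanced search tree and restore states from a log of changes. Each change is undone at most once. Excluding the evaluation of rewards, a round takes $\tilde O(m)$ expected time.

### 4.2 Computing the Levels

The sampler can learn its own levels, one at a time.

**Lemma 4.3.** *Given an $h$-leveling with $h<J$, we can compute in $\tilde O(m)$ expected time a function that is an $(h+1)$-leveling with probability at least $1-1/(30J)$.*

*Proof.* Let $\ell(y)=h$. By (7) and Chebyshev's inequality, the average of $N_y$ over $256B$ rounds is within $1/8$ of $2^hq_y$ with probability at least $3/4$. Take the median of $O(\log(mJ))$ such averages, using the same rounds for all $y$. With probability at least $1-1/(30J)$, all the medians have error at most $1/8$.

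Move $y$ to level $h+1$ if its median is at most $3/8$. A moved node has $q_y\le2^{-h-1}$, and a node left at level $h$ has $q_y\ge2^{-h-2}$. Lower levels are unchanged. □

### 4.3 Sampling the Contributions

Fix a $J$-leveling. Let $Q\subseteq S$ be the set of influencers still being estimated, and let $Q_i=\{s\in Q:\ell(s)=i\}$.

Finding $s$ does not determine its share, because unexpanded nodes may lead to its competitors. We therefore finish the search at selected moments. A step is a *trigger* if it is about to expand a node of some $Q_i$, and no node of that $Q_i$ lies in $U\setminus F$. One flag per level, restored along with the state, detects this.

At a trigger, run the plain search from the current state to its end with fresh randomness. Let $X^*$ be the set of influencers in its final discovered set. Pay $1/|X^*|$ to **each** $s\in X^*\cap Q_i$, and then undo this *completion*. Let $A_s$ be the total paid to $s$ in a round.

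**Lemma 4.4.** *For every $Q$ and $s\in Q$,*
$$\mathbb E[A_s]=\mu_s:=2^{\ell(s)}\psi(s)/n\in[1/(4\kappa),1],\qquad\mathbb E[A_s^2]\le B\mu_s.$$
*The expected time of the round is*
$$\tilde O\Big(m+\mathrm{TE}\sum_{i=0}^J2^i\Pr[X\cap Q_i\ne\emptyset]\Big).\tag{8}$$

*Proof.* Let $i=\ell(s)$. The plain search has one level-$i$ trigger if $X\cap Q_i\ne\emptyset$, and none otherwise. Given the state at the trigger, $X^*$ has the same law as the search's own final set $X$. By (4), the plain search therefore pays $s$ an expected $\psi(s)/n$. Lemma 4.1 gives the mean. Definition 3.5 and $q_s\ge2^{-J}$ imply $2^iq_s\in[1/4,1]$, which gives the range of $\mu_s$.

Consider any state $(U,F)$. If a node of $Q_i$ has been expanded, the plain search pays $s$ nothing more. Otherwise $s$ is unexpanded, and its expected remaining reward is at most the probability that it is expanded later. This is at most $\Pr[F\leadsto s]$. So the rule is dominated by $s$, and Lemma 4.2 applies.

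Finally, apply Lemma 4.1 with the number of steps in a completion as the reward. The level-$i$ completions take at most
$$2^i\,\mathbb E\big[|R|\,\mathbf 1_{\{X\cap Q_i\ne\emptyset\}}\big]$$
steps in expectation. If $Q_i\neq\emptyset$, the event $X\cap Q_i\ne\emptyset$ has probability at least $2^{-J}$. Proposition 3.3(3) now gives (8). □

### 4.4 Accurate Estimate for IC Model

Algorithm 2 retires each influencer once it has collected enough reward, in the manner of the stopping rules in [5, 14]. Lemma 4.4 bounds second moments rather than ranges. We therefore accumulate rewards multiplicatively, which amounts to a logarithmic damping similar to Catoni's [2].

```
Algorithm 2: Contribution Estimation
Input:  cascade graph D, influencer set S, accuracy ε
Output: an estimate of ψ(s) for each s in S
1  rescale the instance and build H;
2  starting from ℓ = 0, apply Lemma 4.3 for h = 0, ..., J-1;
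3  α ← ε/4;  λ ← α/B;  Υ ← ln(120k)/α;
4  Q ← S;  t ← 0;  M_s ← 1 for each s in S;
5  while Q is nonempty do
6      t ← t+1;  run a round for Q, obtaining A_s for each s in Q;
7      foreach s in Q do
8          M_s ← M_s · (1 + λ A_s);
9          if M_s ≥ exp(Υ) then θ_s ← t and remove s from Q;
10 return nΥ / (γ_s · 2^ℓ(s) · λ · θ_s) for each s in S;
```

**Theorem 4.5.** *Under the IC model with observed timestamps, for arbitrary edge probabilities, there is an algorithm that with probability at least $1-\delta$ estimates every $\psi(s)$ within relative error $\varepsilon$ and stops within time*
$$\tilde O\big((\kappa m+\Xi\cdot\mathrm{TE})\,\varepsilon^{-2}\log(2/\delta)\big).\tag{9}$$
*It always stops within time $\tilde O(k^2m\,\varepsilon^{-2}\log(2/\delta))$.*

*Proof.* We first show that Algorithm 2 is both accurate and fast with probability at least $9/10$. By Proposition 3.2, it suffices to bound the time using the parameters of the rescaled instance. All stages of line 2 succeed with probability at least $29/30$.

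*Accuracy.* Fix a valid $J$-leveling and an influencer $s$, and put $\nu=\lambda\mu_s\le1$. Let $M_s(t)$ be the product after $t$ rounds. For the analysis, continue it after $s$ retires by using the constant reward $\mu_s$.

Lemma 4.4 holds for every $Q$ containing $s$, and $1/(1+u)\le1-u+u^2$ for $u\ge0$. Hence, conditionally on the preceding rounds,
$$\mathbb E[1+\lambda A_s]\le e^{\nu},\qquad \mathbb E\Big[\frac1{1+\lambda A_s}\Big]\le1-\nu+\lambda^2B\mu_s\le e^{-(1-\alpha)\nu}.$$
The product is nondecreasing. For real $t\ge0$, Markov's inequality applied to $M_s(\lfloor t\rfloor)$ and to its reciprocal gives
$$\Pr[\theta_s\le t]\le e^{t\nu-\Upsilon},\qquad\Pr[\theta_s>t]\le e^{\Upsilon+1-(1-\alpha)t\nu}.$$
Therefore, except with probability $(1+e)e^{-\alpha\Upsilon}\le1/(30k)$,
$$1-\alpha\le\frac{\nu\theta_s}{\Upsilon}\le\frac{1+\alpha}{1-\alpha}.\tag{10}$$
With probability at least $29/30$, this holds for all $s$. Each output is then within a factor $1\pm\varepsilon/2$ of the rescaled contribution divided by $\gamma_s$. By Proposition 3.2, it is within $1\pm\varepsilon$ of the original contribution.

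*Time.* Put $t_s=2\Upsilon/(\lambda\mu_s)$ and $Q^{(t)}=\{s:t_s\ge t\}$. Under (10), round $t$ uses a set $Q\subseteq Q^{(t)}$. There are then at most $\max_st_s\le8\kappa\Upsilon/\lambda$ rounds.

Charge only the following work: line 1, the stages of line 2 that start from a valid leveling, and the rounds $t$ that start with a valid $J$-leveling and $Q\subseteq Q^{(t)}$. When line 2 succeeds and (10) holds for all $s$, this accounts for the whole execution up to $O(k)$ operations.

The bound (8) is monotone in $Q$. Since $2^{\ell(s)}t_s=2\Upsilon n/(\lambda\psi(s))$, equation (4) gives
$$\sum_{t\ge1}\sum_{i=0}^J2^i\Pr[X\cap Q^{(t)}_i\ne\emptyset]\le\sum_{i=0}^J\mathbb E\Big[\max_{s\in X,\ \ell(s)=i}2^it_s\Big]\le(J+1)\frac{2\Upsilon}{\lambda}\,\Xi,$$
where an empty maximum is zero. As $\Upsilon/\lambda=\tilde O(\varepsilon^{-2})$, the expected charged work is $\tilde O((\kappa m+\Xi\cdot\mathrm{TE})\varepsilon^{-2})$. It exceeds 30 times its expectation with probability at most $1/30$. The three failure probabilities sum to $1/10$.

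*Amplification.* Run $O(\log(2/\delta))$ independent copies in lockstep. Stop when half have finished, and return the coordinatewise medians of their outputs. By a Chernoff bound, with probability at least $1-\delta$, at least four fifths of the copies are both accurate and fast. In that event we stop within time (9). Inaccurate copies then form at most two fifths of those that finished, so every median is accurate.

By Proposition 3.1, $\kappa m+\Xi\cdot\mathrm{TE}\le2k^2m$. We may therefore abort at the stated worst-case bound without affecting the guarantee. □

**Discussion.** The algorithm of [14] spends $O(m+k\,\mathrm{TE})$ expected time per sample. Let $b_s$ be the number of users reachable from $s$ in $D$. Whenever at most half of these users are reachable from $s$ alone, its stopping rule needs on the order of $b_s/(\psi(s)\varepsilon^2)$ samples for $s$, up to logarithms. In comparison,
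$$\kappa m+\Xi\cdot\mathrm{TE}\le\kappa\,(m+k\,\mathrm{TE}),\qquad\kappa\le\min\Big\{k,\ \max_s\frac{b_s}{\psi(s)}\Big\}.$$

If each user is reachable from $O(1)$ influencers, then $\kappa=O(1)$. If all contributions are within a constant factor of each other, then $n/\min_s\psi(s)=O(k)$, because they sum to $n$. In both cases $\Xi=O(k)$, and (9) is $\tilde O(km\varepsilon^{-2}\log(2/\delta))$.

Linear time is necessary already for $k=2$. Join one influencer to all $n$ users with probability 1, and another to all of them with probability $n^{-2}$. Raising one unknown edge of the second influencer to probability 1 changes its contribution from $1/(2n)$ to at least $1/2$. Detecting this change requires reading $\Omega(m)$ probabilities.

### 4.5 Campaigns without Timestamps

Suppose now that only $T$ is observed. The minimum mean-square-error estimate of the contribution of $s$ is then $\psi^\circ(s)=\mathbb E[\psi_g(s)\mid T]$. Here $g$ consists of the live edges along which the hidden timestamp increases by one.

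The relevant graph may have cycles, so Sections 3.3–4.4 do not apply. We instead use a theorem of Chen and Liu [4, Appendix C.4]: *given a directed graph whose edges are independently live with rational probabilities, there is an FPRAS for the probability that a specified root reaches every node.*

**Theorem 4.6.** *For any directed network with rational IC probabilities and any observed set $T$ of positive probability, there is an FPRAS for all the values $\psi^\circ(s)$.*

*Proof.* Keep only the edges from $S\cup T$ into $T$. Given the observation, their law is the product law conditioned on the event $\mathcal C$ that $S$ reaches all of $T$. After adding a root joined to $S$ by edges of probability 1, the cited theorem approximates $\Pr[\mathcal C]$.

The theorem also applies when some edges are fixed to be live or blocked. Hence we can approximate
$$\Pr[e\text{ live}\mid\mathcal C]=p_e\Pr[\mathcal C\mid e\text{ live}]/\Pr[\mathcal C]$$
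with relative error. By fixing edges one at a time [9], we can also sample from the law conditioned on $\mathcal C$ and on $e$ being live, to any inverse-polynomial total variation error.

A live edge $(s,v)$ activates $v$ at time 1, so (1) remains true. Identity (2) holds under any law, and we apply it with $f=\psi_g(s)$. Each conditional expectation in (2) then concerns a variable in $[1/k,n]$ that breadth-first searches can evaluate. Polynomially many samples, with total variation error $O(\varepsilon/(nk))$, estimate it within relative error $O(\varepsilon)$. All terms of (2) are nonnegative, so their sum inherits the relative guarantee. □

## 5 RELATED WORK

The closest work is that of Zhu et al. [14], from which we take the problem and the conditional law of Section 2.1. Chen and Teng [3] estimate Shapley centrality from the reverse reachable sets of Borgs et al. [1], using an identity of the same form as the middle one in (4). Shen, Gilad and Roy [15] adapt this approach to attribution before a campaign and prove that the exact problem is #P-hard. These reverse-sampling guarantees are relative for the largest values and additive for the rest. Applied to ICA, the approach needs at least $n/\min_s\sigma(s)$ searches in expectation merely to encounter every influencer.

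Small reachability probabilities are also central to network reliability. Feng and Guo [8] gave an FPRAS for two-terminal reliability in acyclic graphs. Feng, Fu and Guo [7] handle general directed graphs in $\tilde O(nm/\varepsilon^2)$ time. Like ours, their algorithm restarts searches from saved states and learns reachability probabilities in roughly decreasing order. It estimates the probability of a monotone event over independent edges. A contribution involves conditioned edges and a share that falls as competitors are reached.

RESTART is due to M. and J. Villén-Altamirano [13], and Dean and Dupuis [6] analyze its work and variance in a large-deviation regime. Our analysis is non-asymptotic. Expanding the highest-level node first ensures that, whenever a split occurs, no pending node is much less likely than the level of the split indicates. Proposition 3.4 then controls the second moment on every cascade graph.

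## 6 CONCLUSION

We have shown that ICA under the IC model with timestamps can be approximated in $\tilde O(k^2m/\varepsilon^2)$ time, regardless of edge probabilities and cascade depth. It remains approximable in polynomial time without timestamps. Our results are theoretical: we have neither optimized the logarithmic factors nor run experiments. We leave open whether $\tilde O(km/\varepsilon^2)$ time is attainable on all instances.

## REFERENCES

[1] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. 2014. Maximizing Social Influence in Nearly Optimal Time. In *Proc. SODA*. 946–957.

[2] O. Catoni. 2012. Challenging the Empirical Mean and Empirical Variance: A Deviation Study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 4, 1148–1185.

[3] W. Chen and S.-H. Teng. 2017. Interplay Between Social Influence and Network Centrality: A Comparative Study on Shapley Centrality and Single-Node-Influence Centrality. In *Proc. WWW*. 967–976.

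[4] X. Chen and K. Liu. 2026. An FPRAS for Counting Common Bases of Two Matroids. arXiv:2610.06724.

[5] P. Dagum, R. Karp, M. Luby, and S. Ross. 2000. An Optimal Algorithm for Monte Carlo Estimation. *SIAM J. Comput.* 29, 5, 1484–1496.

[6] T. Dean and P. Dupuis. 2011. The Design and Analysis of a Generalized RESTART/DPR Algorithm for Rare Event Simulation. *Annals of Operations Research* 189, 63–102.

[7] W. Feng, Y. Fu, and H. Guo. 2026. Approximating Two-Terminal Network Reliability. arXiv:2608.02523, revised version.

[8] W. Feng and H. Guo. 2024. An FPRAS for Two Terminal Reliability in Directed Acyclic Graphs. In *Proc. ICALP*. arXiv:2310.00938.

[9] M. Jerrum, L. Valiant, and V. Vazirani. 1986. Random Generation of Combinatorial Structures from a Uniform Distribution. *Theoretical Computer Science* 43, 169–188.

[10] R. Karp and M. Luby. 1983. Monte-Carlo Algorithms for Enumeration and Reliability Problems. In *Proc. FOCS*. 56–64.

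[11] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the Spread of Influence Through a Social Network. In *Proc. ACM KDD*. 137–146.

[12] G. Kozma and S. Nitzan. 2024. A Reduction of the θ(p_c) = 0 Problem to a Conjectured Inequality. arXiv:2401.12397.

[13] M. Villén-Altamirano and J. Villén-Altamirano. 1991. RESTART: A Method for Accelerating Rare Event Simulations. In *Proc. 13th International Teletraffic Congress*. 71–76.

[14] Y. Zhu, J. Tang, X. Tang, and L. Chen. 2022. Analysis of Influence Contribution in Social Advertising. *PVLDB* 15, 2, 348–360.

[15] F. Shen, A. Gilad, and S. Roy. 2026. Efficient Shapley-Based Influence Attribution in Social Networks. In *Proc. ACM KDD*. arXiv:2605.28086.
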